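# CYCLING OF THE GENERALISED MONOTONE LINE SEARCH ALGORITHM WITH POWELL'S UPDATE ON LINEAR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

In this paper, the minimax algorithm of Jian, Quan and Zhang is studied in the form in which they implemented it, with Powell's damped BFGS update and equal constraint weights. Their convergence theorem assumes uniformly positive definite matrices. We show that this assumption cannot be removed even when all the functions are affine. For every damping constant and backtracking factor, we construct a linear problem in three variables and a starting point from which the iterates wind around a polygon and have no stationary accumulation point. The run is the same for every line search memory and all active set tolerances below a prescribed bound. With the published parameters, 42 affine functions suffice. We also show, under one sign condition on the parameters, that on linear problems in two variables with compact level sets and tolerances bounded away from zero, the algorithm reaches the optimal value to within the tolerance, and its monotone version is globally convergent.

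## 1. INTRODUCTION

We are concerned with the problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{j\in I}f_j(x),$$

where $I$ is a finite set. We call (P) *linear* if every $f_j$ is affine. Its stationary points are then exactly its minimisers.

Jian, Quan and Zhang [5] solve (P) by Sequential Quadratic Programming. Their subproblem contains only the functions within $\varepsilon_k$ of the maximum. Their line search, which descends from [4, 14], compares a trial value with the largest of the last $r+1$ values. They prove that all accumulation points are stationary without assuming linear independence, but they do assume that the matrices $H_k$ are uniformly positive definite. Their experiments compute $H_k$ by Powell's damped BFGS formula [9], for which this property is not guaranteed.

It is natural to hope that the assumption is unnecessary for convex problems. Powell [8] needs no such assumption for the BFGS method with Wolfe steps on a $C^2$ convex function with bounded level sets. The damped formula is known to produce badly conditioned matrices on some problems [11], and Zhou and Tits [15] guard their working set method by skipping the update after certain short steps. But a linear problem seems the safest case. There the matrices can only decrease, and if the subproblem contains all the functions, the method terminates finitely.

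Several counterexamples for quasi-Newton methods are known. Powell [10], Dai [1, 2] and Mascarenhas [7] make the BFGS method cycle on smooth nonconvex functions. Liu, Wang, Wen, Zhang and Yuan [6] make the DFP method fail on a uniformly convex function. Yu, Vishwanathan, Günter and Schraudolph [13], with exact line searches, and Xie [12], with inexact ones, show that the ordinary BFGS method can fail on a polyhedral convex function. In the last two examples the method sees one gradient at a time and converges to a kink. An $\varepsilon$-active set excludes that kind of failure (Lemma 2.2). To our knowledge, no failure of damped BFGS with a fixed positive active set tolerance was known on a linear problem.

In this paper we construct one, for equal constraint weights, as used in the experiments of [5]. The problem has three variables and a unique nondegenerate solution. Every step has length at least one and minimises $F$ exactly along the search direction, yet $F(x^k)$ stays as far above the optimal value as we please (Theorem 3.1). For the parameters of [5], adding one convex quadratic function gives failure from every starting point outside a ball (Corollary 3.1). The plan of prescribing a self-similar run near a polygon and then fitting a function to it comes from [1, 7, 10]. Here the fitted function must be convex, and there are no gradient differences with which to steer the matrices. We steer them by the multipliers of the subproblem instead.

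Section 4 shows that the example needs both the reduced subproblem and the third variable, the latter when the line search parameter $\xi_2$ is positive. Section 5 gives the constants for the parameters of [5].

## 2. ALGORITHM

The assumptions of [5, Theorem 3.1] are the following.

**H1** Each $f_j$ is continuously differentiable.

**H2** There are $a,b>0$ with $aE\preceq H_k\preceq bE$ for all $k$, where $E$ is the identity matrix.

**H3** The level sets of $F$ are compact.

**H4** $\varepsilon:=\inf_k\varepsilon_k>0$.

Throughout, the constraint weights $\gamma_j$ $(j\in I)$ of [5] have a common value $\gamma$. With $I_k=\{j\in I:F(x^k)-f_j(x^k)\le\varepsilon_k\}$, the subproblem is

$$\min_{z,d}\ \gamma_0z+\tfrac12d^TH_kd\quad\text{subject to}\quad f_j(x^k)+\nabla f_j(x^k)^Td-F(x^k)\le\gamma z,\quad j\in I_k.\tag{2.1}$$

**ALGORITHM A** ([5, Sections 2 and 4]).

Parameters: an integer $r\ge0$, $\alpha\in(0,\frac12)$, $\beta,\theta\in(0,1)$, $\xi_1,\gamma_0,\gamma>0$ and $\xi_2\ge0$, with $\gamma_0\xi_1+\alpha\xi_2<\gamma$.

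Data: $x^{-r}=\dots=x^0$, $H_0=E$ and tolerances $\varepsilon_k>0$.

**STEP 1.** Find the solution $(z_k,d^k)$ of (2.1) and multipliers $\lambda_j^k$. Stop if $d^k=0$.

**STEP 2.** Put $F_k=\max_{0\le l\le r}F(x^{k-l})$. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$F(x^k+td^k)\le F_k-\alpha t\big(\xi_1(d^k)^TH_kd^k-\xi_2z_k\big).\tag{2.2}$$

**STEP 3.** Put $s=t_kd^k$, $x^{k+1}=x^k+s$ and $y=\sum_j\lambda_j^k(\nabla f_j(x^{k+1})-\nabla f_j(x^k))$. Let $\phi=1$ if $s^Ty\ge\theta s^TH_ks$, and $\phi=(1-\theta)s^TH_ks/(s^TH_ks-s^Ty)$ otherwise. Put

$$\hat y=\phi y+(1-\phi)H_ks,\qquad H_{k+1}=H_k-\frac{H_kss^TH_k}{s^TH_ks}+\frac{\hat y\hat y^T}{s^T\hat y}.\tag{2.3}$$

Increase $k$ by one and return to Step 1.

The value used in [5, 9] is $\theta=0.2$. By [5, Lemmas 2.1–2.3], under H1 the subproblem has a unique solution, the line search is finite, and the algorithm stops only at a stationary point. By (2.2), $F_k$ is nonincreasing, so under H3 the iterates are bounded.

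For a linear problem we write $g_j=\nabla f_j$, $G=\max_j\|g_j\|$ and $F_*=\min F$. We also put

$$K=\frac1\theta,\quad\sigma=\frac{\gamma_0}{\gamma},\quad B_k=\sigma H_k^{-1},\quad\zeta_k=-\gamma z_k,\quad c_0=\frac{\alpha\xi_2}{\gamma},\quad c_1=\frac{\alpha(\gamma_0\xi_1+\xi_2)}{\gamma}<1.$$

**LEMMA 2.1.** *Suppose that (P) is linear, and let $H_0$ be any positive definite matrix.*

(i) *The pair $(z_k,d^k)$ solves (2.1) if and only if there are $\mu_j\ge0$ $(j\in I_k)$ with sum $1$ such that, for $\bar g^k=\sum\mu_jg_j$,*

$$d^k=-B_k\bar g^k,\qquad f_j(x^k+d^k)\le F(x^k)-\zeta_k\quad(j\in I_k),\tag{2.4}$$

*with equality whenever $\mu_j>0$.*

(ii) *The number $\Gamma_k=(\bar g^k)^TB_k\bar g^k$ satisfies $\Gamma_k\le\zeta_k\le G\|d^k\|$. The term subtracted from $F_k$ in (2.2) lies between $c_0t\zeta_k$ and $c_1t\zeta_k$.*

(iii) *The update (2.3) is*

$$B_{k+1}=B_k+(K-1)\,d^k(d^k)^T/\Gamma_k.\tag{2.5}$$

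*In particular, $B_k\preceq B_{k+1}\preceq KB_k$ and $B_{k+1}\bar g^k=KB_k\bar g^k$.*

PROOF: (i) These are the Karush-Kuhn-Tucker conditions of (2.1), with $\lambda_j^k=\sigma\mu_j$.

(ii) Averaging the equalities in (2.4) gives $\zeta_k=\Gamma_k+\sum\mu_j(F(x^k)-f_j(x^k))\ge\Gamma_k$. An index with $f_j(x^k)=F(x^k)$ gives $\zeta_k\le-g_j^Td^k$. The subtracted term equals $\alpha t(\xi_1\sigma\Gamma_k+\xi_2\zeta_k/\gamma)$.

(iii) Since $y=0$, we have $\hat y=\theta H_ks$ and $H_{k+1}=H_k-(1-\theta)H_kss^TH_k/s^TH_ks$. Inversion gives (2.5). The bound $B_{k+1}\preceq KB_k$ is the Cauchy-Schwarz inequality. □

The next lemma shows that on a linear problem the iterates cannot converge to a nonstationary point.

**LEMMA 2.2.** *Suppose that (P) is linear and H3, H4 hold. For each $\Lambda>0$ there is $c>0$ such that $\zeta_k\ge c$ and $t_k\|d^k\|\ge c$ whenever $F(x^k)\ge F_*+\Lambda$.*

PROOF: The vector $d^k$ minimises $\max_{j\in I_k}f_j(x^k+d)+\frac12d^TB_k^{-1}d$, and $B_k\succeq\sigma E$. Compare it with $d=\tau(x^*-x^k)$, where $x^*$ is a minimiser and $0<\tau\le1$. By convexity,

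$$\zeta_k\ge\tau\Lambda-\tau^2\|x^*-x^k\|^2/(2\sigma).$$

A small fixed $\tau$ gives the first bound.

If $t_k=1$, then $t_k\|d^k\|\ge\zeta_k/G$. Otherwise $t=t_k/\beta\le1$ was rejected, so $f_j(x^k+td^k)>F(x^k)-t\zeta_k$ for some $j$. By (2.4), $j\notin I_k$. Hence $\varepsilon<t(G\|d^k\|+\zeta_k)\le2Gt\|d^k\|$, which gives the second bound. □

## 3. NONCONVERGENCE ANALYSIS

In this section we first find a family of exact solutions of (2.5). We then select one whose steps trace a closed polygon, and finally build the problem. We write $x=(u,w)\in\mathbb R^2\times\mathbb R$. The unit vectors of $\mathbb R^2$ are $e_1,e_2$, and $R(\delta)$ is the anticlockwise rotation through $\delta$.

Let $1<\omega<K^{1/3}$ and $\omega\le\nu\le K$. We prescribe

$$\Gamma_{2i}=\omega^{2i},\qquad\Gamma_{2i+1}=\nu\omega^{2i}\qquad(i\in\mathbb Z),$$

and define $W_k$ and $V_k$ by

$$W_k=(K-1)\sum_{i<k}\Gamma_i,\qquad\frac1{V_k}=\frac{K-1}{K}\sum_{i\ge k}\frac1{\Gamma_i}.$$

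We have $\Gamma_{i+1}\le K\Gamma_i$, with strict inequality for odd $i$. Comparison with geometric series therefore gives $V_k<\Gamma_k<W_k$. Put

$$X_k=\sqrt{\Gamma_k-V_k},\qquad Y_k=\sqrt{W_k-\Gamma_k},\qquad q_k=\sqrt{KV_k/V_{k+1}},$$

$$p^k=(X_k,-Y_k)^T,\qquad\hat p^k=(KX_k/q_k,-Y_k)^T.$$

From $K/V_{k+1}=K/V_k-(K-1)/\Gamma_k$ and $W_{k+1}=W_k+(K-1)\Gamma_k$ we obtain

$$q_k^2=1+\frac{(K-1)X_k^2}{\Gamma_k},\qquad\Big(\frac{KX_k}{q_k}\Big)^2=K\Gamma_k-V_{k+1},\qquad Y_k^2=W_{k+1}-K\Gamma_k.\tag{3.1}$$

Thus $\hat p^k$ and $p^{k+1}$ both have squared length $W_{k+1}-V_{k+1}$. Both lie in the open fourth quadrant, and $Y_{k+1}^2-Y_k^2=K\Gamma_k-\Gamma_{k+1}\ge0$. Hence

$$\hat p^k=R(\delta_k)p^{k+1},\qquad0\le\delta_k<\pi/2,$$

where $\delta_k=0$ if and only if $\Gamma_{k+1}=K\Gamma_k$. Define

$$T_k=\operatorname{diag}(q_k,1)\,R(\delta_k).$$

Replacing $k$ by $k+2$ multiplies $\Gamma_k,V_k,W_k$ by $\omega^2$. So $T_{k+2}=T_k$ and $\det(T_0T_1)=q_0q_1=K/\omega$.

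**LEMMA 3.1.** *Let $S_0$ be an invertible $2\times2$ matrix, and for $k\ge0$ put*

$$S_{k+1}=S_kT_k,\qquad B_k=\begin{pmatrix}S_kS_k^T&S_kp^k\\(S_kp^k)^T&W_k\end{pmatrix},\qquad\bar g^k=\begin{pmatrix}Y_kS_k^{-T}e_2\\1\end{pmatrix}.$$

*Then $B_k$ is positive definite,*

$$d^k:=-B_k\bar g^k=-\begin{pmatrix}X_kS_ke_1\\\Gamma_k\end{pmatrix},\qquad(\bar g^k)^TB_k\bar g^k=\Gamma_k,\tag{3.2}$$

*and (2.5) holds.*

PROOF: The Schur complement of $S_kS_k^T$ is $W_k-\|p^k\|^2=V_k>0$. Formula (3.2) follows by multiplication. By (3.1), the three blocks on the right of (2.5) are

$$S_k\operatorname{diag}(q_k^2,1)S_k^T=S_{k+1}S_{k+1}^T,$$

$$S_k(KX_k,-Y_k)^T=S_k\operatorname{diag}(q_k,1)\hat p^k=S_{k+1}p^{k+1},$$

and $W_k+(K-1)\Gamma_k=W_{k+1}$. □

We shall use $\omega$ to match the growth of $d^k$ with the backtracking factor, and $\nu$ to close the polygon. Define

$$\Delta(\nu)=\frac{\operatorname{tr}(T_0T_1)}{2\sqrt{K/\omega}},\qquad h(K,\omega)=\frac{(\sqrt K+\sqrt\omega)^2}{2(K\omega)^{1/4}(1+\sqrt{K\omega})}.\tag{3.3}$$

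**LEMMA 3.2.** *The function $\Delta$ is continuous on $[\omega,K]$, and*

$$\Delta(\omega)=2h(K,\omega)^2-1,\qquad\Delta(K)=h(K^2,\omega^2).$$

PROOF: Continuity is clear from the definitions. Let $\nu=\omega$. Then $T_1=T_0$, and

$$W_0=\frac{K-1}{\omega-1},\quad V_0=\frac{K(\omega-1)}{(K-1)\omega},\quad q_0=\sqrt{\frac K\omega},\quad\hat p^0=\begin{pmatrix}\sqrt{K\omega}\,X_0\\-Y_0\end{pmatrix},\quad p^1=\sqrt\omega\,p^0.\tag{3.4}$$

It follows that $X_0^2/Y_0^2=(\omega-1)/((K-1)\omega)$, and so

$$\cos\delta_0=\frac{\sqrt{K\omega}\,X_0^2+Y_0^2}{\sqrt\omega\,(X_0^2+Y_0^2)}=\frac{\sqrt K(\omega-1)+\sqrt\omega\,(K-1)}{K\omega-1}=\frac{\sqrt K+\sqrt\omega}{1+\sqrt{K\omega}}.$$

Therefore $\operatorname{tr}T_0/(2\sqrt{\det T_0})=(q_0+1)\cos\delta_0/(2\sqrt{q_0})=h(K,\omega)$. The first formula follows from $\operatorname{tr}T_0^2=(\operatorname{tr}T_0)^2-2\det T_0$.

Now let $\nu=K$. Then $\delta_0=0$, so

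$$T_0T_1=\operatorname{diag}(K/\omega,1)R(\delta_1),\qquad\hat p^1=(K\omega X_0,-Y_0)^T,\qquad p^2=\omega p^0.$$

Also $W_0=(K^2-1)/(\omega^2-1)$ and $V_0=K^2(\omega^2-1)/((K^2-1)\omega^2)$. These are the data (3.4) with $(K^2,\omega^2)$ in place of $(K,\omega)$, so the same calculation gives the second formula. □

We call $(\omega,P,Q,N)$ *admissible* if $1<\omega<K^{1/3}$, the numbers $P,Q,N$ are positive integers, $P$ divides $N$, $N\ge\max\{3,2P\}$, and

$$(K\omega)^{P/2}\beta^Q=1,\qquad2h(K,\omega)^2-1<\cos\frac{2\pi}N<h(K^2,\omega^2).\tag{3.5}$$

**LEMMA 3.3.** *For all $K>1$ and $\beta\in(0,1)$, admissible quadruples exist, with $P$ arbitrarily large.*

PROOF: Put $A_\pm=\frac14\log(K\omega^{\pm1})$. Then

$$h(K,\omega)=\frac{\cosh^2A_-}{\cosh A_+},\qquad h(K^2,\omega^2)=\frac{\cosh^22A_-}{\cosh2A_+}.$$

The first expression is strictly decreasing for $\omega\in[1,K^{1/3}]$. It exceeds $1$ at the left end, where $A_+=A_-$. It is below $1$ at the right end, where $A_+=2A_-$. So it equals $1$ at an interior point $\omega_0$. At that point $Z:=\cosh^2A_-=\cosh A_+>1$, and

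$$h(K^2,\omega_0^2)=\frac{(2Z-1)^2}{2Z^2-1}=1+\frac{2(Z-1)^2}{2Z^2-1}>1.$$

Hence $0<h(K,\omega)<1<h(K^2,\omega^2)$ on an open interval to the right of $\omega_0$. Choose $\omega$ in this interval so that $\log(K\omega)/\log\beta$ is rational. The equation in (3.5) then has solutions with $P$ arbitrarily large. Every sufficiently large multiple $N$ of $P$ satisfies the inequalities. □

Fix an admissible quadruple. By Lemma 3.2 there is $\nu\in(\omega,K)$ with $\Delta(\nu)=\cos(2\pi/N)$. For this $\nu$, all the angles $\delta_k$ are positive.

The matrix $T=T_0T_1/\sqrt{K/\omega}$ has determinant $1$ and trace $2\cos(2\pi/N)$. So we may choose a real $S_0$ with

$$S_0TS_0^{-1}=R:=R(2\pi/N).$$

The lower left entry of $T_0T_1$ is $q_1\sin\delta_0\cos\delta_1+\cos\delta_0\sin\delta_1>0$. Since $\det S_0\cdot\det(e_1,Te_1)=\det(S_0e_1,RS_0e_1)>0$, we have $\det S_0>0$. Consequently

$$\det S_k>0,\qquad S_{k+2}=\sqrt{K/\omega}\,RS_k\qquad(k\ge0).\tag{3.6}$$

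Now define

$$t_k=\beta^{Q\lfloor k/(2P)\rfloor},\qquad x^0=0,\qquad x^{k+1}=x^k+t_kd^k,\tag{3.7}$$

and write $x^k=(u^k,w_k)$ and $t_kd^k=(v^k,-\eta_k)$.

**LEMMA 3.4.**

(i) *Every $\eta_k$ is positive, and $D:=\sum_{k\ge0}\eta_k<\infty$.*

(ii) *The sequence $\{u^k\}$ has period $2N$ and runs through the vertices of a convex $2N$-gon in order.*

(iii) *If $n_k$ is the outward unit normal of the edge $[u^k,u^{k+1}]$, then $\bar g^k=(\rho_kn_k,1)$, where $\{\rho_k\}$ is positive and bounded.*

PROOF: (i) We have $\eta_k=t_k\Gamma_k>0$. By (3.5), $\eta_{k+2P}=(\omega^3/K)^{P/2}\eta_k$, and $\omega^3<K$.

(ii) By (3.6), $X_{k+2}S_{k+2}e_1=\sqrt{K\omega}\,R\,X_kS_ke_1$. Hence $v^{k+2P}=R^Pv^k$ by (3.5). The rotation $R^P$ has order $N/P\ge2$. So $\{v^k\}$ has period $2N$, and its sum over a period is zero.

Next, $\det(v^k,v^{k+1})$ is a positive multiple of $\det(e_1,T_ke_1)=\sin\delta_k>0$. So the path turns left at each vertex, through an angle in $(0,\pi)$. As $v^{k+2}$ is a positive multiple of $Rv^k$, two consecutive angles add up to $2\pi/N$. A closed polygonal path that always turns left, through a total angle of $2\pi$, bounds a convex polygon.

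(iii) The vector $S_k^{-T}e_2$ is orthogonal to $v^k$. Its inner product with $v^{k+1}$ is a negative multiple of $\sin\delta_k$, so it points outward. Finally, (3.6) gives $\rho_{k+2}=(\omega^3/K)^{1/2}\rho_k<\rho_k$. □

**THEOREM 3.1.** *Let $\beta,\theta\in(0,1)$ and $\gamma_0,\gamma,\bar\varepsilon,\Lambda>0$ be given. There are a linear problem (P) with $n=3$ and a point $x^0$ with the following properties.*

(i) *H1 and H3 hold, and the minimiser is unique. Four functions are active there, their vectors $(g_j,-1)$ are linearly independent, and their multipliers are positive.*

(ii) *For all permitted $r,\alpha,\xi_1,\xi_2$ and all tolerances $0<\varepsilon_k\le\bar\varepsilon$, Algorithm A generates the same infinite sequence. For every $k$,*

$$H_k\preceq E,\qquad\|d^k\|\ge\|x^{k+1}-x^k\|\ge1,\qquad F(x^k)>F(x^{k+1})>F_*+\Lambda.$$

(iii) *The accumulation points of $\{x^k\}$ are the vertices of a convex polygon, and none is stationary.*

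*Each admissible quadruple gives such a problem with $2N+2$ functions.*

PROOF: We first run the algorithm from $H_0=\sigma B_0^{-1}$, with $B_0$ as in Lemma 3.1, and normalise at the end.

*The problem.* Read edge indices modulo $2N$, and put $\ell_j(u)=n_j^T(u-u^j)$. By Lemma 3.4, $\ell_j(u^k)=0$ for $j\equiv k-1,k$. There is $\underline\ell>0$ with $\ell_j(u^k)\le-\underline\ell$ for all other $j$. Choose $L$ with

$$L\ge\sup_k\rho_k,\qquad(1-\beta)L\underline\ell>2D+\bar\varepsilon.\tag{3.8}$$

The $2N+2$ functions are

$$f_j=w+L\ell_j(u)\quad(1\le j\le2N),\qquad f_+=w,\qquad f_-=-2M-\tfrac13(f_1+f_2+f_+).$$

Here $M>D+\Lambda$ is so large that $f_-(x^k)<-D-\bar\varepsilon$ on the bounded sequence (3.7).

At every point,

$$F\ge\tfrac12f_-+\tfrac16(f_1+f_2+f_+)=-M.$$

Equality requires these four functions to equal $-M$, which happens only at $x^*=(u^2,-M)$. The other functions are smaller at $x^*$. So $x^*$ is the unique minimiser, and H3 follows by convexity. The gradients $g_1,g_2,g_+$ are linearly independent and $g_-=-\frac13(g_1+g_2+g_+)$. This proves (i).

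We show by induction that the algorithm produces the points (3.7) and the matrices of Lemma 3.1. Suppose that it has done so up to iteration $k$.

*The subproblem.* Since $-D<w_k\le0$, the choices of $L$ and $M$ give

$$F(x^k)=w_k,\qquad I_k=\{+,\,k-1,\,k\},$$

and all three of these functions equal $w_k$ at $x^k$. For the vector $d^k$ of (3.2), we have $g_+^Td^k=g_k^Td^k=-\Gamma_k$. Also $g_{k-1}^Td^k<-\Gamma_k$, because $n_{k-1}^Tv^k=\ell_{k-1}(u^{k+1})<0$. Moreover,

$$\bar g^k=(1-\rho_k/L)\,g_++(\rho_k/L)\,g_k$$

is a convex combination. By Lemma 2.1(i), $d^k$ is the search direction and $\zeta_k=\Gamma_k$.

*The line search.* Since $F(x^k+t_kd^k)=F(x^k)-t_k\zeta_k$ and $c_1<1$, the step $t_k$ satisfies (2.2). Any earlier trial step is $\tau t_k$ with $\tau\ge1/\beta$, so that $\tau-1\ge(1-\beta)\tau$. We have $n_{k+1}^Tv^k=-\ell_{k+1}(u^k)\ge\underline\ell$. By (3.8),

$$\begin{aligned}f_{k+1}(x^k+\tau t_kd^k)&=w_k-\tau\eta_k+(\tau-1)L\,n_{k+1}^Tv^k\\&\ge\tau\big((1-\beta)L\underline\ell-2D\big)>0=F(x^0)\ge F_k.\end{aligned}$$

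So every earlier trial is rejected, whatever $r$ is. By Lemmas 2.1(iii) and 3.1, Step 3 produces $B_{k+1}$. This completes the induction.

The accumulation points are $(u^j,-D)$, $1\le j\le2N$. At each of them $F=-D>F_*+\Lambda$, so none is stationary.

*Normalisation.* Algorithm A is invariant under the substitution $x=A\tilde x$, $\tilde H_k=A^TH_kA$, for invertible $A$. Taking $A=(B_0/\sigma)^{1/2}$ gives $\tilde H_0=E$, and then $\tilde H_k\preceq E$ by Lemma 2.1(iii). The step lengths are bounded away from zero, since $\{v^k\}$ is periodic and nonzero.

Finally, replace each function $f(\tilde x)$ by $\lambda^2f(\tilde x/\lambda)$, with $\lambda\ge1$. This multiplies iterates and directions by $\lambda$, and differences of function values by $\lambda^2$. It leaves $H_k$, $t_k$ and the above sets $I_k$ unchanged. For large $\lambda$ every step has length at least $1$. □

**REMARK 3.1.** In the proof, $F=f_+$ decreases along $d^k$ up to $t_k$, and $f_{k+1}$ is active at $t_k$ and increases along $d^k$. So an exact line search gives the same run. Also, since $\hat y=\theta H_ks$, replacing BFGS in (2.3) by any member of the Broyden family changes nothing.

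**REMARK 3.2.** We do not claim that the infinite run survives perturbation of the data. Every finite part of it does, because the tests that determine $I_k$ and $t_k$ hold strictly, and the solution of (2.1) and the update (2.3) are continuous in the data. Thus nearby problems with rational coefficients stall for arbitrarily many iterations.

One nonlinear function removes the need for a special starting point.

**COROLLARY 3.1.** *Fix $\bar\varepsilon>0$ and parameters of Algorithm A with $c_1<\frac12$. There is a problem (P) in $\mathbb R^3$, made of affine functions and one convex quadratic and satisfying H1 and H3, with the following property. From every starting point outside a fixed ball, and for all tolerances $0<\varepsilon_k\le\bar\varepsilon$, Algorithm A generates an infinite bounded sequence with no stationary accumulation point.*

PROOF: Take the problem and the run $\{x^k\}$ of Theorem 3.1, using a quadruple with $2P\ge r$. Add the function

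$$f_0(x)=\|x-x^0\|^2/(2\sigma)-M'.$$

Choose $M'$ so large that $f_0$ is more than $\bar\varepsilon$ below the old objective at $x^*$ and at every $x^k$.

Start from a point $\hat x$ of large norm. Only $f_0$ enters the subproblem, so $d=x^0-\hat x$. With $\zeta=\|d\|^2/\sigma$, the test (2.2) for $t=1$ reads $F(x^0)\le(\frac12-c_1)\zeta-M'$. This holds when $\|\hat x\|$ is large. The multiplier is $\sigma$, so $y=s$ and the updated matrix is $E$.

The algorithm is now at $x^0$ with matrix $E$, and it follows $\{x^k\}$. Indeed, the value $F(\hat x)$ affects the reference value only at the points $x^k$ with $k<r\le2P$, where the first trial $t_k=1$ is accepted in any case. Later rejections persist because adding $f_0$ can only increase $F$. □

## 4. GLOBAL CONVERGENCE ANALYSIS

In this section we show, without assuming H2, that two features of Theorem 3.1 are necessary. The first is the omission of functions from the subproblem. The proof is the classical finite termination argument for the proximal point method (see [3]), which we include for comparison.

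**LEMMA 4.1.** *Suppose that (P) is linear, H3 holds and $I_k=I$ for all $k$. Then Algorithm A stops at a minimiser after finitely many iterations.*

PROOF: By (2.4), $F(x^k+d^k)=F(x^k)-\zeta_k$. So $t_k=1$, and $\bar g^k$ is a convex combination of gradients active at $x^{k+1}$. There are finitely many active sets. Hence there is $\delta>0$ such that $\|\bar g^k\|\ge\delta$ whenever $x^{k+1}$ is not a minimiser. In that case $F$ falls by $\zeta_k\ge\Gamma_k\ge\sigma\delta^2$, so a minimiser is reached. There $\zeta_k\le0$, which forces $d^k=0$. □

The second feature is the dimension. In Theorem 3.1 we may take $\Lambda>\bar\varepsilon$. The next theorem excludes this in the plane for every $r$.

**THEOREM 4.1.** *Suppose that (P) is linear, $n\le2$, $\xi_2>0$, and H3, H4 hold. Then Algorithm A either stops at a minimiser or generates an infinite sequence such that*

(i) *$F(x^k)\le F_*+\varepsilon_k$ for infinitely many $k$;*

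(ii) *if $r=0$, every accumulation point is a minimiser.*

PROOF: Suppose that the run is infinite and that (i) or (ii) fails. In either case $F(x^k)-F_*$ is bounded away from zero for large $k$, so Lemma 2.2 applies. Let $J_k=\{j:\mu_j>0\}$ at iteration $k$. All implied constants below are independent of $k$.

Choose $k_i$ with $i(r+1)\le k_i<(i+1)(r+1)$ and $F(x^{k_i+1})=F_{(i+1)(r+1)}$. Then $k_{i+1}-k_i\le2r+1$, and (2.2) gives

$$c_0t_{k_i}\zeta_{k_i}\le F_{i(r+1)}-F_{(i+1)(r+1)}.$$

Since $c_0>0$, Lemma 2.2 shows that $\sum_i\zeta_{k_i}/\|d^{k_i}\|<\infty$. For $j\in J_k$ and large $k$,

$$g_j^Td^k=F(x^k)-f_j(x^k)-\zeta_k=O(\zeta_k).\tag{4.1}$$

Some $g_j$ with $j\in J_k$ is nonzero, since $d^k\ne0$. For $n=1$, (4.1) at $k=k_i$ is already a contradiction, so let $n=2$.

Two fixed independent vectors cannot both be nearly orthogonal to one unit vector. So, for large $i$, the gradients $g_j$ $(j\in J_{k_i})$ span a line, taken from a finite family. Let $e^i$ be a unit vector on it. Then $d^{k_i}$ is parallel to $B_{k_i}e^i$, and (4.1) shows that the numbers

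$$\chi_i=(e^i)^TB_{k_i}e^i/\|B_{k_i}e^i\|$$

are summable. By Lemma 2.1(iii),

$$(e^i)^TB_{k_i}e^i+(e^{i+1})^TB_{k_i}e^{i+1}\le(\chi_i+K^{2r+1}\chi_{i+1})\|B_{k_i}\|.$$

If the two lines differ, the left side is at least a fixed positive multiple of $\|B_{k_i}\|$. Hence the line is the same for all large $i$. Rotate the coordinates so that it is spanned by $e_2$.

Write $b_{11},b_{12},b_{22}$ for the entries of $B_k$, mark those of $B_{k+1}$ by a superscript $+$, and put $U_k=|b_{12}|/b_{22}$. Since $\chi_i=(1+U_{k_i}^2)^{-1/2}$ for large $i$,

$$\sum_i(1+U_{k_i})^{-1}<\infty.\tag{4.2}$$

If $r=0$, then $k_i=i$, so $\bar g^k$ is parallel to $e_2$ for all large $k$. Thus $B_{k+1}e_2=KB_ke_2$ and $U_{k+1}=U_k$, contradicting (4.2). This proves (ii).

It remains to treat the failure of (i). For large $k$, the convex hull of $\{g_j:j\in I_k\}$ does not contain $0$. Otherwise a convex combination of these $f_j$ would be constant, and its value would lie between $F(x^k)-\varepsilon_k$ and $F_*$, giving $F(x^k)\le F_*+\varepsilon_k$. There are finitely many such hulls and $B_k\succeq\sigma E$. So $\Gamma_k$ and $b_{22}$ are bounded away from zero. We distinguish two cases.

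CASE A. All $g_j$ $(j\in J_k)$ have the same first coordinate. If it is zero, $B_{k+1}\bar g^k=KB_k\bar g^k$ gives $b_{12}^+=Kb_{12}$. If it is nonzero, then $\bar g_2^k/\bar g_1^k=O(1)$, and we use the second row of the same equation. Either way, since $B_{k+1}\preceq KB_k$,

$$b_{12}^+=Kb_{12}+O(b_{22}),\qquad b_{11}^+\le Kb_{11}.$$

CASE B. Two of these gradients have different first coordinates. Subtracting their equations (4.1) gives $|d_1^k|=O(1+|d_2^k|)$. By the Cauchy-Schwarz inequality, $(d_2^k)^2\le b_{22}\Gamma_k$. Hence also $(d_1^k)^2=O(b_{22}\Gamma_k)$, and (2.5) gives

$$b_{12}^+=b_{12}+O(b_{22}),\qquad b_{11}^+=b_{11}+O(b_{22}).$$

In both cases $1+U_{k+1}=O(1+U_k)$, because $b_{22}^+\ge b_{22}$. The gaps between the $k_i$ are bounded, so (4.2) implies $\sum_k(1+U_k)^{-1}<\infty$. In particular, $U_k\to\infty$.

Positive definiteness gives $b_{11}\ge b_{22}U_k^2$. So in both cases, for large $k$,

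$$\frac{b_{11}^+}{|b_{12}^+|}\le\frac{b_{11}}{|b_{12}|}\big(1+O(1/U_k)\big).$$

It follows that $b_{11}/|b_{12}|$ stays bounded. But $b_{11}/|b_{12}|\ge U_k\to\infty$. This contradiction proves (i). □

## 5. NUMERICAL EXAMPLE

In this section we specialise Theorem 3.1 to the settings of [5, Section 4]:

$$\theta=0.2,\quad\beta=0.5,\quad\alpha=0.1,\quad\xi_1=0.4,\quad\xi_2=0.6,\quad\gamma_0=0.7,\quad\gamma\in\{0.7,0.9\},\quad\bar\varepsilon=0.02.$$

Thus $K=5$. Take

$$\omega=2^{14/5}/5,\qquad P=5,\qquad Q=7,\qquad N=20.$$

Then $(K\omega)^{P/2}=2^7=\beta^{-Q}$. The other conditions for admissibility are checked in Table 1. Its entries are rounded values of closed formulas, and no run of the algorithm is involved.

Table 1. Admissibility for $\theta=0.2$, $\beta=0.5$

| $\omega$ | $5^{1/3}$ | $2h(5,\omega)^2-1$ | $\cos(\pi/10)$ | $h(25,\omega^2)$ |
|---|---|---|---|---|
| 1.3929 | 1.7100 | 0.9488 | 0.9511 | 0.9722 |

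We obtain a problem with 42 affine functions on which, in exact arithmetic, the iterates accumulate at the vertices of a 40-gon. Every ten iterations, $t_k$ is divided by $128$ and the decrease of $F$ is multiplied by $(\omega^3/5)^{5/2}\approx0.215$.

Two further observations follow. First, neither stopping test of [5] is ever met, since both $\|d^k\|$ and $\|x^{k+1}-x^k\|$ are at least $1$. Secondly, $c_1<0.13$ and $2P=10$. So the proof of Corollary 3.1 gives a problem with 43 functions on which the algorithm fails from every sufficiently distant starting point, for each $r\le10$. This includes the values $r=0,1,4$ tested in [5].
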